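# On the Optimal Accuracy of Pure Differential Privacy in Convex Federated Learning with $L_1$-Bounded Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the clients in Federated Learning (FL) do not trust the server, their messages must satisfy Differential Privacy (DP). Over $T$ global iterations, the usual Laplace mechanism needs noise variance of order $T^2$. The Gaussian mechanism needs only order $T$, but gives the weaker $(\epsilon,\delta)$ guarantee. We show that this gap is avoidable for empirical risk minimization with convex per-record losses whose gradients have $L_1$ norm at most $\xi$. For $N$ clients with $n$ arbitrary records each, the following hold up to logarithmic factors. 1) A pure $\epsilon$-DP algorithm needs variance of order $T$ only, and has optimization error of order $1/T$ without smoothness. 2) For every compact convex model set $\mathcal K\subset\mathbb R^p$, the minimax excess risk is $\xi V(\mathcal K)/(n\epsilon\sqrt N)$ when $\epsilon\le1$ and $n\epsilon\sqrt N\ge\dim\mathcal K$. Here $V$ is an explicit function of the volumes of the coordinate projections of $\mathcal K$. 3) In that range, no interactive protocol gains from allowing $\delta\le\epsilon/(40n\sqrt N)$. 4) For a $\mu$-strongly convex objective, squared parameter error $p\xi^2/(\mu^2n^2\epsilon^2N)$ is attainable. We count communication rounds and assume that convex subproblems are solved exactly.

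**Index Terms.** Federated Learning, Pure Differential Privacy, Convergence Rate, Minimax Risk.

## I. Introduction

Federated Learning lets many clients train one model while their records stay on their own machines [1]. The updates sent to the parameter server (PS) can nevertheless reveal those records [2]. A standard remedy is for each client to add enough noise that everything it sends satisfies Differential Privacy [3].

The cost of this remedy grows with the number of global iterations (GIs). Fu et al. [4] describe a mechanism by an exponent $z$: over $T_g$ GIs, its noise variance scales as $T_g^z$. The Gaussian mechanism has $z=1$. The Laplace mechanism, which is calibrated to $L_1$ sensitivity and gives pure DP, has $z=2$. Their error bound for FedAvg tends to a constant in the first case. In the second it grows as the cube root of the iteration count, even with the best number of local iterations.

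Those are upper bounds for one algorithm, and they leave two questions. Is the disadvantage a property of pure DP, or of the algorithm? And what is the best accuracy that any amount of local computation and interaction can reach?

We answer both for convex losses with $L_1$-bounded gradients. Let $\mathcal K_S$ be the projection of the model set $\mathcal K\subset\mathbb R^p$ onto the coordinates in $S$, and put
$$
V(\mathcal K)=\max_{\emptyset\ne S\subseteq[p]}|S|\operatorname{vol}(\mathcal K_S)^{1/|S|},\qquad \nu=\frac1{n\epsilon\sqrt N}.
$$
If $\epsilon\le1$ and $\nu\dim\mathcal K\le1$, the optimal excess empirical risk is $\xi V(\mathcal K)\nu$ up to logarithmic factors. This holds for pure DP and for every $\delta\le\epsilon/(40n\sqrt N)$.

The main idea is to let each record smooth its own loss, by an amount that grows whenever its gradient moves. This makes the record's gradient sequence vary little at every time scale, whatever the PS does. Such a sequence has small Haar coefficients, so little noise is needed to hide it. The PS uses an averaging rule that gains accuracy whenever gradients move, and this gain cancels the bias of the smoothing.

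Our contributions are as follows.

- We give a pure DP algorithm with $z=1$ up to logarithms, and bound its error for every horizon (Theorems 1 and 2). It needs neither smoothness nor similarity between clients.
- We prove lower bounds for fully interactive $(\epsilon,\delta)$-DP protocols. They determine the minimax risk of every convex model set in the range above (Theorems 3 and 4).
- For strongly convex objectives, the case studied in [4], our bound has no condition number and is optimal up to logarithms when $\epsilon\le1$ and $p\nu\le1$. For the Euclidean ball we also determine the risk when $p\nu>1$.

Sec. II reviews earlier work and Sec. III fixes the model. Sec. IV presents the algorithm, Sec. V analyzes it, and Sec. VI concludes. The longer proofs are in the appendices.

## II. Related Work

### A. Optimization Methods

Our algorithm uses Nesterov's smoothing [5], optimistic online learning [6], and the Gaussian-smoothed potential of Abernethy et al. [7]. Its averaging rule extends the anytime online-to-batch conversion of Cutkosky [8] from one lag to many. Raising the weights of troublesome records recalls Clarkson's reweighting [9].

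### B. Differential Privacy

With a trusted curator and Euclidean Lipschitz losses, the optimal pure DP risk is of order $p/(n\epsilon)$ [10]. Lin et al. [11] recover it by purifying the final output of a Gaussian algorithm. The cost of purification grows with the dimension of what is released, which is $pT_g$ for an FL transcript. Their bound for gradient descent with fresh Laplace noise decays only as $(n\epsilon)^{-1/2}$. Ghazi et al. [12] study sparse and $L_1$-bounded gradients with a trusted curator, and leave a polynomial gap under pure DP. Talwar et al. [13] give Gaussian-width bounds for $\delta>0$.

Fitzsimons [14] and Zou [15] avoid linear composition for pure DP query release over a finite universe. We use Zou's device of a Laplace perturbation that is applied only rarely, and the scalar estimate in Appendix B is a version of the smoothing lemma in [15]. That work perturbs the histogram of the records, at a cost that grows with the universe. Our records are arbitrary convex functions, so we perturb Haar coefficients of their gradient sequences.

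Wavelet noise goes back to Xiao et al. [16]. Private methods for smooth losses have exploited small gradient differences [17], [18], and Feldman and Zrnic [19] account for privacy record by record. The new step here is to enforce small variation for every nonsmooth record at no cost in accuracy.

Volume bounds for private linear queries begin with Hardt and Talwar [20]. Our two geometric lemmas are not new in substance. Lemma 4 is a form of the factorization theorem of Dadush et al. [21], and Lemma 5 is a variant of Vershynin's theorem on cubes in projections [22]. We prove the versions that we need.

### C. Applying DP in FL

Wu et al. [23] and Fu et al. [4] analyze client-side Laplace noise under $L_1$ sensitivity. Lowy and Razaviyayn [24] and Gao et al. [25] obtain near-optimal rates without a trusted server, for $\delta>0$ and the worst Euclidean domain. Their upper bounds become infinite as $\delta\to0$. The lower bounds of [24] cover sequential and compositional protocols. Ours cover all interactive protocols, using score-function arguments of the kind found in [26], [27].

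Table I lists the main symbols.

**Table I. Notations**

| Symbol | Description |
|---|---|
| $N,\ n,\ p$ | numbers of clients, records per client, and parameters |
| $\mathcal K,\ D$ | the model set and its $L_\infty$ diameter |
| $\xi$ | the $L_1$ bound on per-record gradients |
| $\nu$ | $1/(n\epsilon\sqrt N)$ |
| $T=2^L,\ J$ | GIs per stage and number of stages |
| $w_t,\ y_t$ | a record's smoothing weight and smoothed gradient |
| $\Sigma$ | the shape of the noise covariance |
| $c,\ C$ | positive absolute constants |

## III. Preliminaries

### A. Federated Optimization

The model set $\mathcal K\subset\mathbb R^p$ is compact, convex, and has more than one point. Client $l\in[N]$ holds records $z_{l,1},\dots,z_{l,n}$, and a record $z$ defines a loss $f_z$.

**Assumption 1.** Each $f_z$ is convex and $\xi$-Lipschitz with respect to $\|\cdot\|_\infty$.

On $\mathbb R^p$, this says that all subgradients have $L_1$ norm at most $\xi$. A loss that satisfies the assumption on $\mathcal K$ extends to $\mathbb R^p$ by $\theta\mapsto\min_{\theta'\in\mathcal K}\{f_z(\theta')+\xi\|\theta-\theta'\|_\infty\}$. We therefore take all losses to be defined on $\mathbb R^p$.

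The objective is $F=\frac1{Nn}\sum_{l,i}f_{z_{l,i}}$. Let $\theta^*$ minimize it over $\mathcal K$, and put $F^*=F(\theta^*)$.

### B. Differential Privacy

A protocol is a finite sequence of messages. Each depends on its sender's data, its sender's private coins, and the earlier messages. The transcript $\Pi$ consists of all messages, including the output $\hat\theta\in\mathcal K$.

**Definition 1.** A protocol is $(\epsilon,\delta)$-DP if $\Pr\{\Pi\in A\}\le e^\epsilon\Pr\{\Pi'\in A\}+\delta$ for every event $A$, whenever $\Pi,\Pi'$ come from data that differ in one record of one client. The case $\delta=0$ is pure DP.

**Definition 2.** The minimax risk is $\mathcal R_{\epsilon,\delta}(\mathcal K)=\inf\sup\,(\mathbb EF(\hat\theta)-F^*)$. The infimum is over $(\epsilon,\delta)$-DP protocols, and the supremum is over all collections of losses satisfying Assumption 1.

## IV. Client Based Pure DP Algorithm

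We describe the algorithm for $\xi=1$. In general, the losses are first divided by $\xi$.

### A. Algorithm Framework

Fix $T=2^L$ with $L\ge1$. There are $J=5L$ stages of $T$ GIs each, so $T_g=JT$. All clients take part in every GI. Put
$$
\mathcal B=\{1,2,4,\dots,T/2\},\quad h=\log(2p),\quad w_0=\frac D{hT^2},\quad Q=90L^2h .
$$

*Smoothing.* For $\|y\|_1\le1$, let $\psi(y)$ be the least relative entropy, with respect to the uniform distribution, of a distribution on $\{\pm e_1,\dots,\pm e_p\}$ with mean $y$. For a loss $f$ with convex conjugate $f^\star$, and for $w>0$, define
$$
f^w(\theta)=\max_{\|y\|_1\le1}\{\langle y,\theta\rangle-f^\star(y)-w\psi(y)\}.
$$
Let $y^w(\theta)$ be the maximizer. Computing it is the client's local work.

*Server potential.* Call a matrix $\Sigma$ *admissible* if $\Sigma\succeq e_je_j^\top$ for every $j$. The identity is an example. Fix such a matrix, let $\Gamma\sim\mathcal N(0,\Sigma)$, and write $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$. Admissibility gives $\|\theta\|_\Sigma\ge\|\theta\|_\infty$. For parameters $\rho>0$ and $\sigma\ge0$, a stage that starts at $\theta_0$ uses
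$$
\Phi(u)=\mathbb E\max_{\theta\in\mathcal K}\Big\{\langle u+\sigma\Gamma,\theta\rangle-\frac\rho2\|\theta-\theta_0\|_\Sigma^2\Big\}.
$$
Its gradient is the expected maximizer, which lies in $\mathcal K$.

**Algorithm 1.** Start from any $\theta_0\in\mathcal K$. Run the following stage $J$ times, and output the last $\theta_0$ as $\hat\theta$.

*Server:*

1. Broadcast $\theta_0$. Set $\tilde g_0=0$, and $\theta_t=\theta_0$ for $t<0$.
2. For $t=1,\dots,T$, with $c_b=T/(2Lb)$, compute
$$
v_t=\nabla\Phi\Big(-\tilde g_{t-1}-\sum_{r=1}^{t-1}\tilde g_r\Big),\qquad
\theta_t=\frac{v_t+\sum_{b\in\mathcal B}c_b\theta_{t-b}}{1+\sum_{b\in\mathcal B}c_b}.\tag{1}
$$
Broadcast $\theta_t$, receive the replies $m_t^l$, and set $\tilde g_t=\frac1N\sum_lm_t^l$.
3. Replace $\theta_0$ by $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$.

*Client $l$:*

1. For each record, set $w_t=w_0$ for $t\le1$, and $y_t=y^{w_0}(\theta_0)$ for $t\le0$.
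2. On receiving $\theta_t$, compute separately for each record
$$
y_t=y^{w_t}(\theta_t),\qquad
w_{t+1}=w_t+\frac1{12Lh}\sum_{b\in\mathcal B}\frac{w_{t-b}}b\|y_t-y_{t-b}\|_1^2.\tag{2}
$$
3. Send $m_t^l=g_t^l+\eta_t^l$, where $g_t^l$ is the average of $y_t$ over the client's records and $\eta_t^l$ is defined below.

### B. DP Mechanism

Let $\chi_1,\dots,\chi_T$ be the orthonormal Haar basis of $\mathbb R^T$. One vector is constant. For each $b\in\mathcal B$, split $[T]$ into consecutive blocks of length $2b$. Each block supports one further vector, equal to $-(2b)^{-1/2}$ on its first half and $(2b)^{-1/2}$ on its second. Set
$$
\kappa=\frac1{NJpT^3},\qquad a=3+\sqrt{2\log(1/\kappa)},\qquad s=\frac{2aJ\sqrt{TLQ}}{n\epsilon}.
$$
Let $\zeta\in\mathbb R^p$ be independent of $\Gamma$ and have independent coordinates, each standard Laplace with probability $\kappa$ and zero otherwise. In every stage, each client draws fresh independent copies $Z_1,\dots,Z_T$ of $\Gamma+\zeta$ and uses
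$$
\eta_t^l=s\sum_{i=1}^T\chi_i(t)Z_i .
$$

**Lemma 1 (Variation of one record).** For every loss satisfying Assumption 1 with $\xi=1$, and every sequence $\theta_0,\dots,\theta_T\in\mathcal K$, rule (2) gives
$$
\sum_{b\in\mathcal B}\frac1b\sum_{t=1}^T\|y_t-y_{t-b}\|_1^2\le Q .
$$

**Theorem 1 (Privacy).** Under Assumption 1, Algorithm 1 is $(\epsilon,0)$-DP. A client's messages remain $(\epsilon,0)$-DP if the PS and the other clients choose the broadcast points in $\mathcal K$ by any adaptive rule.

The proofs are in Appendices A and B.

**Corollary 1.1.** The noise in each message has covariance $s^2(\Sigma+2\kappa I)$, where $s^2=\tilde O(T_g/(n\epsilon)^2)$.

This follows from the orthogonality of the Haar matrix. Thus the exponent of [4] is $z=1$, up to logarithms.

## V. Convergence Analysis

### A. Definitions

Let $g_t=\frac1N\sum_lg_t^l$ for $t\ge1$, and define
$$
\Lambda_\Sigma=\mathbb E\max_{\theta\in\mathcal K}\langle\Gamma,\theta\rangle,\qquad
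R=\max_{\theta,\theta'\in\mathcal K}\|\theta-\theta'\|_\Sigma,\qquad \mathcal L=\log(2NpT).
$$
Admissibility, and restriction of the maximum in $\Lambda_\Sigma$ to two points, give $D\le R\le\sqrt{2\pi}\,\Lambda_\Sigma$.

The *Gaussian run* is Algorithm 1 with every copy of $\zeta$ replaced by zero. It agrees with the real run with probability at least $1-T^{-2}$. In the Gaussian run, $\tilde g_t=g_t+\tau\Gamma_t$, where $\tau=s/\sqrt N$ and the $\Gamma_t$ are independent copies of $\Gamma$.

### B. Convergence Rate

The next two lemmas concern one stage, with $\xi=1$.

**Lemma 2 (Progress in one stage).** For every realization of the noise,
$$
F(\bar\theta)-F^*\le\frac{F(\theta_0)-F^*}2+\frac1T\sum_{t=1}^T\langle g_t,v_t-\theta^*\rangle+\frac{3D}{T^2}.
$$

**Lemma 3 (Regret of the server).** Let $\beta=\min\{\Lambda_\Sigma/\sigma,\ p/\rho\}$. In the Gaussian run, conditionally on $\theta_0$,
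$$
\mathbb E\sum_{t=1}^T\langle g_t,v_t-\theta^*\rangle\le\frac\rho2\|\theta^*-\theta_0\|_\Sigma^2+\frac{2Q}\rho+\sigma\Lambda_\Sigma+6\beta\tau^2T .
$$

**Theorem 2.** Let Assumption 1 hold, and let $\epsilon>0$ and $T=2^L\ge2$.

(a) For every admissible $\Sigma$, there are $\rho,\sigma$, independent of the data, such that
$$
\mathbb EF(\hat\theta)-F^*\le C\xi\Big(\frac{R\,\mathcal L^{3/2}}T+\Lambda_\Sigma\,\nu\,\mathcal L^{7/2}\Big).
$$

(b) If $F$ is $\mu$-strongly convex on $\mathcal K$ in the Euclidean norm, for a known $\mu$, then $\Sigma=I$ and suitable $\rho,\sigma$ give
$$
\mathbb E\|\hat\theta-\theta^*\|_2^2\le\frac2\mu\big(\mathbb EF(\hat\theta)-F^*\big)\le\frac{C\xi^2}{\mu^2}\Big(\frac{\mathcal L^3}{T^2}+p\nu^2\mathcal L^7\Big).
$$

The proofs are in Appendices C and D. In both bounds, choosing $T$ too large costs only a power of $\log T$.

### C. Asymptotic Analysis

#### 1) The Optimal Accuracy

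The quantity $V(\mathcal K)$ controls both the best noise shape and the largest cube in a projection of $\mathcal K$.

**Lemma 4.** Some admissible $\Sigma$ satisfies $\Lambda_\Sigma\le CV(\mathcal K)\log^{7/2}(2p)$.

**Lemma 5.** Some projection $\mathcal K_S$ contains a translate of a cube $[-r,r]^S$ with $r|S|\ge V(\mathcal K)/64$.

**Theorem 3 (Lower bounds).** Let $0<\epsilon\le1$ and $0\le\delta\le\epsilon/(40n\sqrt N)$.

(a) If $\mathcal K_S$ contains a translate of $[-r,r]^S$ and $|S|\nu\le1$, then $\mathcal R_{\epsilon,\delta}(\mathcal K)\ge\xi r|S|\nu/120$.

(b) Let $p\nu\le1$, and let $\mathcal K$ be the $L_1$ ball of radius $\xi/(2\mu)$. Every $(\epsilon,\delta)$-DP protocol has $\mathbb E\|\hat\theta-\theta^*\|_2^2\ge c\,\xi^2p\nu^2/\mu^2$ on some data whose losses satisfy Assumption 1 and are quadratics with Hessian $\mu I$ on $\mathcal K$.

These statements are proved in Appendices E, F and G. They yield the main result.

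**Theorem 4 (Minimax risk).** Let $\mathcal K\subset\mathbb R^p$ be any compact convex set with more than one point. Suppose that $0<\epsilon\le1$, $n\epsilon\sqrt N\ge\dim\mathcal K$, and $0\le\delta\le\epsilon/(40n\sqrt N)$. Then
$$
c\,\frac{\xi V(\mathcal K)}{n\epsilon\sqrt N}\le\mathcal R_{\epsilon,\delta}(\mathcal K)\le\mathcal R_{\epsilon,0}(\mathcal K)\le C\,\frac{\xi V(\mathcal K)}{n\epsilon\sqrt N}\log^7(2Nnp).
$$
Algorithm 1 attains the upper bound in $\tilde O(n\epsilon\sqrt N)$ GIs.

*Proof.* The cube of Lemma 5 has $|S|\le\dim\mathcal K\le1/\nu$, so Theorem 3(a) gives the lower bound. The middle inequality holds by definition. For the upper bound, take $\Sigma$ from Lemma 4 and let $T$ be the least power of two that is at least $2/\nu$. Apply Theorems 1 and 2(a), using $R\le\sqrt{2\pi}\Lambda_\Sigma$. ∎

#### 2) Case Study

*Examples.* The unit $L_q$ ball has $V\asymp p^{1-1/q}$. A box with sides $a_1\ge\dots\ge a_p$ has $V=\max_kk(a_1\cdots a_k)^{1/k}$. For nondecreasing sequences in $[0,1]^p$, every $k$-coordinate projection has volume $1/k!$, so $1\le V\le e$. In this last case the isotropic Gaussian width is of order $\sqrt p$, so the choice of $\Sigma$ matters.

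*The Euclidean ball in any dimension.* Let $\mathcal K$ be the unit Euclidean ball. For $\epsilon,\delta$ as in Theorem 3 and every $\nu\le1$, the minimax risk is
$$
\xi\min\{\sqrt p\,\nu,\ \sqrt\nu\}
$$
up to logarithms.

For the lower bound, use Theorem 3(a) with $|S|=\min\{p,\lfloor1/\nu\rfloor\}$ and $r=|S|^{-1/2}$. The first upper bound follows from $\Lambda_I\le\sqrt p$. For the second, zero the coordinates of $\theta^*$ smaller than $\sqrt\nu$ in magnitude. This costs at most $\xi\sqrt\nu$ and gives a point of $\mathcal K\cap\{\|\theta\|_1\le\nu^{-1/2}\}$. Run the algorithm on that set, which has $\Lambda_I\le\sqrt{2\log(2p)/\nu}$.

In particular, $k$-sparse gradients of Euclidean norm at most one have $\xi=\sqrt k$. For $N=1$, the empirical risk on the ball is then $\tilde O(\sqrt{k/(n\epsilon)})$. The corresponding bound in [12] has exponent $1/3$ and assumes a trusted curator.

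**Remark.** Suppose instead that the gradients lie in $\operatorname{conv}\{\pm u_1,\dots,\pm u_M\}$. The losses then factor through $\theta\mapsto(\langle u_i,\theta\rangle)_{i\le M}$, and on the image they are exactly the losses of Assumption 1 with $\xi=1$. Applying Theorem 4 to the image of $\mathcal K$ covers this geometry, with $M$ in place of $p$ in the logarithm.

## VI. Conclusion

For convex losses with $L_1$-bounded gradients, pure DP does not force the quadratic growth of noise seen in Laplace FedAvg. When $\epsilon\le1$ and $n\epsilon\sqrt N\ge\dim\mathcal K$, pure DP and approximate DP with small $\delta$ have the same minimax empirical risk up to logarithms. One volume parameter of the model set determines that risk.

We have not optimized the logarithms, bounded the running time, or treated population risk. The risk of a general model set when $n\epsilon\sqrt N<\dim\mathcal K$ remains open.

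## Appendix A: Proof of Lemma 1

We have $0\le\psi\le h$. By Pinsker's inequality, relative entropy is $1$-strongly convex in $L_1$. Taking the mean does not increase $L_1$ distances, so $\psi$ is also $1$-strongly convex in $L_1$. The domain of $f^\star$ lies in the unit $L_1$ ball. Hence $y^w(\theta)$ is well defined and
$$
f-hw\le f^w\le f.\tag{3}
$$

Let $0<w'\le w$, $y=y^w(\theta)$ and $y'=y^{w'}(\theta')$. Strong concavity at the maximizer $y'$ gives
$$
f^{w'}(\theta')\ge\langle y,\theta'\rangle-f^\star(y)-w'\psi(y)+\tfrac{w'}2\|y-y'\|_1^2 .
$$
Since $w'\psi(y)\le w\psi(y)$, it follows that
$$
\langle y,\theta-\theta'\rangle\ge f^w(\theta)-f^{w'}(\theta')+\tfrac{w'}2\|y-y'\|_1^2.\tag{4}
$$

The weights are nondecreasing. Put $\bar w=w_{T+1}$. Apply (4) at times $t$ and $t-b$, divide by $b$, and sum. The function values telescope, and by (2) the squares sum to $6Lh(\bar w-w_0)$. With (3), we obtain
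$$
\sum_{t,b}\frac{\langle y_t,\theta_t-\theta_{t-b}\rangle}b\ge\sum_{b}\Big[\frac1b\sum_{t=T-b+1}^Tf(\theta_t)-f(\theta_0)\Big]+5Lh\bar w-6Lhw_0.\tag{5}
$$
The left side is at most $2TD$, and each bracket is at least $-D$. Thus $5Lh\bar w\le3TD+6Lhw_0$. As $D=hT^2w_0$, this gives $\bar w\le T^3w_0$, that is, $\log_2(\bar w/w_0)\le3L$.

Since $\|y_t-y_{t-b}\|_1\le2$ and $12Lh\ge8$, rule (2) gives $w_{t+1}\le2w_t$. Therefore $(w_{t+1}-w_t)/w_t\le\log_2(w_{t+1}/w_t)$. Summing over $t$,
$$
\sum_{t,b}\frac{w_{t-b}}{w_t}\cdot\frac{\|y_t-y_{t-b}\|_1^2}b\le36L^2h .
$$
So the pairs $(t,b)$ with $w_{t-b}\ge w_t/2$ contribute at most $72L^2h$ to the sum in the lemma.

For fixed $b$, telescoping gives $\sum_t\log_2(w_t/w_{t-b})\le3Lb$. Hence at most $3Lb$ times have $w_{t-b}<w_t/2$, and each contributes at most $4/b$. Over all $b$, these pairs contribute at most $12L^2\le18L^2h$. ∎

## Appendix B: Proof of Theorem 1

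*Step 1: one coordinate.* Let $\varphi$ be the standard normal density and $\varphi_1$ its convolution with the standard Laplace density. Then $|\varphi_1'|\le\varphi_1$, and Jensen's inequality gives $\varphi_1(x)\ge e^{-|x|}/(2e)$. Put $q_1=(1-\kappa)\varphi+\kappa\varphi_1$ and $r=\sqrt{2\log(1/\kappa)}\ge1$.

For $|x|\le r+2$ we have $|\varphi'(x)|\le(r+2)\varphi(x)$. The function $xe^{x-x^2/2}$ decreases on $[2,\infty)$, so for $|x|\ge r+2$,
$$
\frac{|\varphi'(x)|}{\varphi_1(x)}\le\frac{2e}{\sqrt{2\pi}}(r+2)e^{-r-r^2/2}\le(r+2)\kappa .
$$
In both cases $|q_1'|\le(r+3)q_1=aq_1$.

*Step 2: one noise vector.* Admissibility implies $\Sigma\succeq I/p$, so $Z=\Gamma+\zeta$ has a positive continuous density $q$. Because $\Sigma\succeq e_je_j^\top$, the vector $Z$ has the law of $Xe_j+Z'$, where $X$ has density $q_1$ and is independent of $Z'$. Step 1 shows that $\log q$ is $a$-Lipschitz along each coordinate. Hence
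$$
|\log q(u)-\log q(u')|\le a\|u-u'\|_1.\tag{6}
$$

*Step 3: Haar coefficients.* Consider one record in one stage. The coefficient of a block of length $2b$ is $(2b)^{-1/2}$ times the sum of $y_t-y_{t-b}$ over the block's second half. For each $b$, these halves contain $T/2$ times in total. Cauchy–Schwarz and Lemma 1 give
$$
\sum_i\Big\|\sum_t\chi_i(t)y_t\Big\|_1\le\sqrt T+\frac{\sqrt T}2\sum_b\Big(\frac1b\sum_t\|y_t-y_{t-b}\|_1^2\Big)^{1/2}\le\sqrt{TLQ}.\tag{7}
$$

*Step 4: the transcript.* Fix client $l$, and condition on the data and coins of all other parties. Each broadcast point is then a function of this client's earlier messages. So, for fixed data, is each $g_t^l$.

The map from the client's messages to its noise vectors subtracts from each message a function of the earlier ones. It is a bijection, and it preserves Lebesgue measure by Fubini's theorem. Up to a constant independent of the data, the density of the messages is therefore
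$$
\prod_{\text{stages}}\ \prod_{i=1}^Tq\Big(\frac1s\sum_t\chi_i(t)(m_t^l-g_t^l)\Big).
$$

Evaluate this density at the same messages for two neighboring data sets. The broadcast points agree, so all common records have the same sequences $y_t$. Thus $g_t^l$ changes by $(y_t-y_t')/n$, where both sequences satisfy (7). By (6), the log density changes by at most $2aJ\sqrt{TLQ}/(sn)=\epsilon$. The full transcript is a function of these messages and the conditioned variables. ∎

## Appendix C: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* By (1), every $\theta_t$ lies in $\mathcal K$, and
$$
v_t-\theta^*=(\theta_t-\theta^*)+\frac T{2L}\sum_b\frac{\theta_t-\theta_{t-b}}b .
$$
For one record, (3) and (4) give $\langle y_t,\theta_t-\theta^*\rangle\ge f(\theta_t)-f(\theta^*)-h\bar w$. Combining this with (5),
$$
\begin{aligned}
\frac1T\sum_t\langle y_t,v_t-\theta^*\rangle\ge{}&\frac1T\sum_tf(\theta_t)-f(\theta^*)+\frac32h\bar w-3hw_0\\
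&+\frac1{2L}\sum_b\Big[\frac1b\sum_{t=T-b+1}^Tf(\theta_t)-f(\theta_0)\Big].
\end{aligned}
$$
The coefficient of $\bar w$ is positive, so the smoothing bias has cancelled and this term can be dropped. Now average over all records. Each of the $L$ brackets becomes at least $F^*-F(\theta_0)$. Convexity of $F$ and $hw_0=D/T^2$ finish the proof. ∎

*Proof of Lemma 3.* Let $B(u;d)=\Phi(u+d)-\Phi(u)-\langle\nabla\Phi(u),d\rangle$, which is nonnegative and convex in $d$. The regularizer is $\rho$-strongly convex for $\|\cdot\|_\Sigma$, so
$$
B(u;d)\le\frac{\|d\|_{\Sigma^{-1}}^2}{2\rho}\le\frac{\|d\|_1^2}{2\rho}.\tag{8}
$$
For every real $x$, we also have
$$
\Phi(u)\le\mathbb E\Phi(u+x\Gamma)\le\Phi(u)+\beta x^2/2.\tag{9}
$$
The left inequality is Jensen's. The bound with $p/\rho$ follows from (8). For the other bound, the extra noise replaces $\sigma$ by $\sqrt{\sigma^2+x^2}$ in the definition of $\Phi$. This adds at most $(\sqrt{\sigma^2+x^2}-\sigma)\Lambda_\Sigma\le x^2\Lambda_\Sigma/(2\sigma)$.

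Put $g_0=\Gamma_0=0$, $U_t=-\sum_{r\le t}\tilde g_r$ and $u_t=U_{t-1}-\tilde g_{t-1}$, so that $v_t=\nabla\Phi(u_t)$. Expanding $\Phi(U_t)$ and $\Phi(U_{t-1})$ around $u_t$ gives
$$
\langle\tilde g_t,v_t\rangle\le\Phi(U_{t-1})-\Phi(U_t)+B(u_t;\tilde g_{t-1}-\tilde g_t).\tag{10}
$$
By convexity, the last term is at most the average of the following three terms.

1. $B(u_t;3(g_{t-1}-g_t))$. By (8), this is at most $9\|g_t-g_{t-1}\|_1^2/(2\rho)$.
2. $B(u_t;-3\tau\Gamma_t)$. Since $\Gamma_t$ is independent of $u_t$, (9) bounds its mean by $9\beta\tau^2/2$.
3. $B(u_t;3d)$ with $d=\tau\Gamma_{t-1}$. Here $u_t=u'-2d$ with $u'$ independent of $d$. Adding $B(u_t;-3d)\ge0$ bounds the term by $\Phi(u'+d)+\Phi(u'-5d)-2\Phi(u'-2d)$. By (9), its mean is at most $13\beta\tau^2$.

Lemma 1 and convexity give $\sum_t\|g_t-g_{t-1}\|_1^2\le1+Q$. So the last terms in (10) have total mean at most $2Q/\rho+6\beta\tau^2T$.

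Finally, $\Phi(0)\le\sigma\Lambda_\Sigma$ and $\Phi(U_T)\ge\langle U_T,\theta^*\rangle-\frac\rho2\|\theta^*-\theta_0\|_\Sigma^2$. Summing (10) and using $\mathbb E\langle\Gamma_t,v_t-\theta^*\rangle=0$ proves the lemma. ∎

## Appendix D: Proof of Theorem 2

By scaling, take $\xi=1$. The excess risk never exceeds $D$, so passing to the Gaussian run changes its mean by at most $D/T^2$. Let $\mathcal E_j$ be the expected excess risk of that run after $j$ stages, and put
$$
\tilde\nu=\tau/\sqrt T=2aJ\sqrt{LQ}\,\nu\le C\mathcal L^{7/2}\nu .
$$

(a) Choose $\rho=2\sqrt Q/R$ and $\sigma=\tau\sqrt{6T}$. Lemmas 2 and 3 give
$$
\mathcal E_{j+1}\le\frac{\mathcal E_j}2+\frac{2R\sqrt Q}T+5\Lambda_\Sigma\tilde\nu+\frac{3D}{T^2}.
$$
Iterate $J$ times, and use $\mathcal E_0\le D\le R$ and $Q\le C\mathcal L^3$.

(b) For $\theta\in\mathcal K$,
$$
\tfrac\mu2\|\theta-\theta^*\|_2^2\le F(\theta)-F^*\le\|\theta-\theta^*\|_\infty .
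$$
In particular $D\le4/\mu$. Choose $\sigma=0$ and $\rho=\mu T/4$, so that $\beta=p/\rho$. Lemmas 2 and 3 give
$$
\mathcal E_{j+1}\le\frac34\mathcal E_j+\frac{8Q+12}{\mu T^2}+\frac{24p\tilde\nu^2}\mu .
$$
Iterate, and use $(3/4)^J\le T^{-2}$. ∎

## Appendix E: Proof of Lemma 4

We use two classical results. Here $G$ is a standard normal vector in $\mathbb R^k$.

- *Pisier's $K$-convexity inequality* [28, Chs. 2–3]. For any norm on $\mathbb R^k$ with dual norm $\|\cdot\|_*$, put $\ell(X)=(\mathbb E\|XG\|^2)^{1/2}$. Every $k\times k$ matrix $M$ satisfies $\mathbb E\|MG\|_*\le C\log(2k)\max_{\ell(X)\le1}\operatorname{tr}(M^\top X)$.
- *The Rogers–Shephard inequality* [29]. Every convex body $Y\subset\mathbb R^k$ satisfies $\operatorname{vol}(Y-Y)\le4^k\operatorname{vol}Y$.

Adding a small ball to $\mathcal K$ at most doubles $V$ and does not decrease $\Lambda_\Sigma$. So we may assume that $\mathcal K$ has interior. Let $W=\mathcal K-\mathcal K$. Fix a set $S$ of $k$ coordinates, and give $\mathbb R^S$ the norm whose dual unit ball is $W_S$.

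Let $A$ minimize $\operatorname{tr}((XX^\top)^{-1})$ over invertible $X$ with $\ell(X)\le1$. By rotation invariance of $G$, take $A$ symmetric and positive definite. Put $\omega=\operatorname{tr}A^{-2}$. The objective has gradient $-2A^{-3}$ at $A$. First-order optimality gives $\operatorname{tr}(A^{-3}X)\le\omega$ whenever $\ell(X)\le1$. By Pisier's and Markov's inequalities,
$$
\Pr\{A^{-3}G\in\lambda W_S\}\ge\tfrac12,\qquad\lambda=2C\omega\log(2k).\tag{11}
$$

Let $\alpha_1\ge\dots\ge\alpha_k$ be the eigenvalues of $A^{-2}$. They sum to $\omega$, so some $m$ has $m\alpha_m\ge\omega/\log(ek)$. The principal $m\times m$ minors of $A^{-6}$ sum to at least $\alpha_m^{3m}$, and there are at most $(ek/m)^m$ of them. Hence one of them, indexed by $S'\subseteq S$, is at least $(\alpha_m^3m/(ek))^m$.

This minor is the covariance determinant of the projection of $A^{-3}G$ onto $S'$. Bounding the density of that projection by its maximum, (11) yields
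$$
m\operatorname{vol}(W_{S'})^{1/m}\ge\frac{c\,(m\alpha_m)^{3/2}}{\lambda\sqrt k}\ge\frac{c'\sqrt{\omega/k}}{\log^{5/2}(2k)} .
$$
The left side is at most $4V(\mathcal K)$ by Rogers–Shephard.

Set $\Sigma_S=(2\omega/k)A^2$. Since $\operatorname{tr}\Sigma_S^{-1}=k/2$, at least half of the $j\in S$ have $(\Sigma_S^{-1})_{jj}\le1$. For these $j$, $\Sigma_S\succeq e_je_j^\top$. After padding $\Sigma_S$ with zeros,
$$
\Lambda_{\Sigma_S}\le\sqrt{2\omega/k}\le CV(\mathcal K)\log^{5/2}(2p).
$$

Start with $S=[p]$ and repeat on the coordinates not yet covered. This takes at most $1+\log_2p$ steps. The sum of the resulting matrices is admissible. Since $\Lambda_{\Sigma+\Sigma'}\le\Lambda_\Sigma+\Lambda_{\Sigma'}$, it satisfies the stated bound. ∎

## Appendix F: Proof of Lemma 5

Let $S_0$ attain $V=V(\mathcal K)$. Put $m=|S_0|$ and $x=V/(4m)$. For $S\subseteq S_0$, define
$$
Y^S=\{u\in\mathbb R^S:u+[0,x]^S\subseteq\mathcal K_S\}.
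$$
For a compact convex set $Y$, every fiber in direction $e_j$ is an interval. Therefore
$$
\operatorname{vol}Y\le\operatorname{vol}\big(Y\cap(Y-xe_j)\big)+x\operatorname{vol}(Y\text{ projected along }e_j).
$$
Both new sets are compact and convex. Start from $\mathcal K_{S_0}$ and apply this inequality for each coordinate in turn. The set obtained by intersecting for $j\in S$ and projecting for $j\notin S$ lies in $Y^S$, by convexity. With zero-dimensional volume equal to one,
$$
(4x)^m=\operatorname{vol}\mathcal K_{S_0}\le\sum_{S\subseteq S_0}x^{m-|S|}\operatorname{vol}Y^S .
$$
If $1\le i=|S|\le m/8$, the definition of $V$ gives $\operatorname{vol}Y^S\le x^i(4m/i)^i\le x^i32^{m/8}$. So the terms with $|S|\le m/8$ total at most $2^m32^{m/8}x^m<(4x)^m$. Hence $Y^S$ is nonempty for some $|S|>m/8$. Take $r=x/2$. ∎

## Appendix G: Proof of Theorem 3

Let $k\nu\le1$. Consider records that are either null or a pair $(j,x)\in[k]\times\{\pm1\}$. Let $H_j$ be the sum of the signs of all records with index $j$. We claim that for every $(\epsilon,\delta)$-DP protocol, and every function $\hat u\in[-1,1]^k$ of its transcript, some data set has
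$$
\mathbb E\sum_{j=1}^k\big(|H_j|-\hat u_jH_j\big)\ge\frac{k\sqrt N}{120\,\epsilon}.\tag{12}
$$
It suffices to prove this on average over random data.

*Case 1: $\sqrt N/\epsilon<40$.* Since $k\le nN$, we can use one record for each $j$, with independent uniform signs, and make the other records null. Neighboring transcripts have total variation distance at most $1-e^{-\epsilon}+\delta\le2/3$. Thus $\mathbb E\hat u_jH_j\le2/3$, and the left side of (12) is at least $k/3$.

*Case 2: $\sqrt N/\epsilon\ge40$.* Put $\lambda=1/(5\epsilon\sqrt N)$, so that $k\lambda\le n$ and $8n\delta\le\lambda\epsilon^2$. For $\gamma\in[-\frac12,\frac12]^k$, draw all records independently. Give $(j,x)$ probability $\lambda(1+x\gamma_j)/(2n)$, and give the null record the remaining probability.

Let $\phi$ be a function of a record with $\mathbb E\phi=0$, $|\phi|\le2$ and $\mathbb E|\phi|\le2\lambda/n$. We first show that
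$$
\Big|\mathbb E\Big[\hat u_j\sum_{l,i}\phi(z_{l,i})\Big]\Big|\le1.\tag{13}
$$

Put $X_l=\sum_i\phi(z_{l,i})$ and $M_l=\mathbb E[X_l\mid\Pi]$, so $|M_l|\le2n$. The law of $\Pi$ given $z_{l,i}$ and its unconditional law satisfy the DP inequality in both directions. Applying it to the positive and negative parts of $M_l$ gives
$$
\big|\mathbb E[M_l\mid z_{l,i}]-\mathbb EM_l\big|\le2\epsilon\,\mathbb E|M_l|+4n\delta .
$$
Consequently
$$
\mathbb EM_l^2=\sum_i\mathbb E[\phi(z_{l,i})M_l]\le4\lambda\epsilon(\mathbb EM_l^2)^{1/2}+\lambda^2\epsilon^2 ,
$$
and so $\mathbb EM_l^2\le(5\lambda\epsilon)^2=1/N$.

The parties' inputs and coins are independent at the start. Each message is a function of the past and of one party's input and coins. By induction over the messages, the parties remain independent conditionally on $\Pi$. Hence $\mathbb EM_lM_{l'}=\mathbb EX_lX_{l'}=0$ for $l\ne l'$, and $\mathbb E(\sum_lM_l)^2\le1$. The expectation in (13) equals $\mathbb E[\hat u_j\sum_lM_l]$, which proves (13).

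We apply (13) twice.

- Let $\phi$ be the score for $\gamma_j$. It equals $x/(1+x\gamma_j)$ on $(j,x)$ and zero elsewhere. This gives $|\partial_{\gamma_j}\mathbb E\hat u_j|\le1$.
- Let $\phi$ be a record's centered contribution to $H_j$. This gives $|\mathbb E[\hat u_j(H_j-\mathbb EH_j)]|\le1$.

Now draw $u$ uniformly from $\{\pm1\}^k$ and set $\gamma=u/2$. The first bound gives $\mathbb Eu_j\hat u_j\le1/2$. Since $\mathbb E[H_j\mid u]=u_j\lambda N/2$, the second gives
$$
\mathbb E\big(|H_j|-\hat u_jH_j\big)\ge\mathbb E(u_j-\hat u_j)H_j\ge\frac{\lambda N}4-1\ge\frac{\sqrt N}{40\epsilon}.
$$
This proves (12).

*Part (a).* Identify $S$ with $[k]$, and let $o$ be the center of the cube. Give $(j,x)$ the loss $\xi|\theta_j-o_j-rx|$, and give null records loss zero. Let $\hat u_j$ be $(\hat\theta_j-o_j)/r$ clipped to $[-1,1]$. The loss of $(j,x)$ at $\hat\theta$ is at least $\xi r(1-x\hat u_j)$. Some point of $\mathcal K$ projects to a vertex of the cube whose signs agree with the $H_j$. Comparing with that point,
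$$
F(\hat\theta)-F^*\ge\frac{\xi r}{nN}\sum_j\big(|H_j|-\hat u_jH_j\big).
$$
Now apply (12).

*Part (b).* Take $k=p$. On $\mathcal K$, give $(j,x)$ the loss $\frac\mu2\|\theta\|_2^2-\frac\xi2x\theta_j$, and give null records the loss $\frac\mu2\|\theta\|_2^2$. Assumption 1 holds on $\mathcal K$, and $\theta^*=\xi H/(2\mu nN)\in\mathcal K$. With $\hat u_j=\operatorname{sign}\hat\theta_j$,
$$
|H_j|-\hat u_jH_j\le\frac{4\mu nN}\xi|\hat\theta_j-\theta_j^*| .
$$
By (12), $\mathbb E\|\hat\theta-\theta^*\|_1\ge\xi p\nu/(480\mu)$. Cauchy–Schwarz completes the proof. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] L. Zhu, Z. Liu, and S. Han, "Deep leakage from gradients," NeurIPS, 2019.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

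[4] Y. Fu, Y. Zhou, D. Wu, S. Yu, Y. Wen, and C. Li, "On the practicality of differential privacy in federated learning by tuning iteration times," arXiv preprint, January 2021.

[5] Y. Nesterov, "Smooth minimization of non-smooth functions," *Mathematical Programming*, 2005.

[6] A. Rakhlin and K. Sridharan, "Online learning with predictable sequences," COLT, 2013.

[7] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, "Online linear optimization via smoothing," COLT, 2014.

[8] A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," ICML, 2019.

[9] K. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, 1995.

[10] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," FOCS, 2014.

[11] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang, "Purifying approximate differential privacy with randomized post-processing," arXiv:2503.21071.

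[12] B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, and P. Manurangsi, "Differentially private optimization with sparse gradients," arXiv:2404.10881.

[13] K. Talwar, A. Thakurta, and L. Zhang, "Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry," arXiv preprint, 2014.

[14] J. Fitzsimons, "Pure-DP statistical query release at the conjectured square-root rate," arXiv:2607.20418.

[15] Z. Zou, "Pure differentially private query release via Laplace input smoothing," arXiv:2611.04721.

[16] X. Xiao, G. Wang, and J. Gehrke, "Differential privacy via wavelet transforms," ICDE, 2010.

[17] H. Asi, V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry," ICML, 2021.

[18] Q. Zhang, H. Tran, and A. Cutkosky, "Differentially private online-to-batch for smooth losses," NeurIPS, 2022.

[19] V. Feldman and T. Zrnic, "Individual privacy accounting via a Rényi filter," NeurIPS, 2021.

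[20] M. Hardt and K. Talwar, "On the geometry of differential privacy," STOC, 2010.

[21] D. Dadush, A. Nikolov, K. Talwar, and N. Tomczak-Jaegermann, "Balancing vectors in any norm," FOCS, 2018.

[22] R. Vershynin, "Integer cells in convex sets," *Advances in Mathematics*, 2005.

[23] N. Wu, F. Farokhi, D. Smith, and M. Kaafar, "The value of collaboration in convex machine learning with differential privacy," IEEE Symposium on Security and Privacy, 2020.

[24] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," ICLR, 2023.

[25] C. Gao, A. Lowy, X. Zhou, and S. Wright, "Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses," ICML, 2024.

[26] L. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE Journal on Selected Areas in Information Theory*, 2020.

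[27] T. Cai, A. Chakraborty, and L. Vuursteen, "Optimal federated learning for functional mean estimation under heterogeneous privacy constraints," arXiv:2412.18992.

[28] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[29] C. Rogers and G. Shephard, "The difference body of a convex body," *Archiv der Mathematik*, 1957.
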